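\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lin}{\ell_{\mathrm{lin}}}
\newcommand{\minrank}{\textsf{minrank}}

\begin{document}

\title{Linear Index Codes are Optimal for Seven or Fewer One-Bit Messages, but Not Always for Nine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider zero-error index coding with one-bit messages and fixed-length binary codewords. In this setting, Ong (ISIT 2014) proved that linear codes are optimal for unicast instances with at most five receivers, each requesting one message. We prove that linear codes are optimal for every instance with at most seven messages. The number of receivers is unrestricted, and a message may be requested by several of them. In particular, the optimal codelength equals the binary minrank for all side-information graphs with at most seven vertices. The proof extracts a linear code from a set of message vectors that share a codeword, and it uses no computer search. We also construct a non-unicast instance with nine messages that has a four-bit quadratic code but no four-bit linear code. Thus the bound of seven messages for general demands can be raised by at most one.
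\end{abstract}

\section{Introduction}

In index coding, one broadcast must serve several receivers that already hold different parts of the data. Linear codes are the easiest to use, but they are not always the shortest. We ask how many one-bit messages are needed before a non-linear code can be shorter, and we show that the answer is eight or nine.

\subsection{Index Coding}

A sender holds $n$ one-bit messages, written as $x=(x_1,\dotsc,x_n)\in\F^n$. A \textit{receiver} is a pair $(k,N)$ with $k\notin N\subseteq\{1,\dotsc,n\}$. It requests $x_k$, and it knows $x_j$ for every $j\notin N\cup\{k\}$. An \textit{instance} is a set of receivers. A user who requests several messages is modeled by several receivers.

A map $\epsilon:\F^n\to\F^\ell$ is an \textit{index code} of length $\ell$ if, for every $x$, each receiver can determine its requested bit from $\epsilon(x)$ and the bits it knows. Let $\ell^*$ be the least length of an index code, and $\lin$ the least length of an $\F$-linear one.

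We identify a binary vector with its support, so $|d|$ is the weight of $d$. We write $e_i$ for the unit vectors and $\one$ for the all-one vector. Then $\epsilon$ is an index code if and only if no difference $d=x+x'$ with $\epsilon(x)=\epsilon(x')$ satisfies
\begin{equation}
k\in d\subseteq N\cup\{k\} \label{eq:confuse}
\end{equation}
for a receiver $(k,N)$.

Setting an unrequested message to zero and deleting it changes neither $\ell^*$ nor $\lin$. We therefore assume that every message is requested. Two vectors at distance one then have different codewords.

\subsection{Unicast Instances and Side-Information Graphs}

An instance is \textit{unicast} if each message is requested by exactly one receiver. Such an instance is given by a \textit{side-information graph} $G$ on $n$ vertices, which has the arc $i\to j$ when the receiver requesting $x_i$ knows $x_j$. Bar-Yossef et al.~\cite{bbjk} showed that in this case $\lin=\minrank(G)$. This is the least $\F$-rank of a matrix that has ones on the diagonal and zeros at all off-diagonal positions that are not arcs of $G$.

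\subsection{Existing Results}

The equality $\ell^*(G)=\minrank(G)$ holds for acyclic graphs, perfect graphs, odd holes and odd anti-holes~\cite{bbjk}, and for graphs that become acyclic after two vertices are deleted~\cite{ong17}. The closest result to ours is that of Ong~\cite{ong14}, who proved the equality for $|V(G)|\le5$ by classifying the graphs and computing two chromatic numbers. The journal version~\cite{ong17} treats other alphabets, also for at most five receivers.

For long messages, Arbabjolfaei et al.~\cite{abksw} found the capacity region of all unicast instances with at most five messages. So et al.~\cite{sks} treated instances with more receivers than messages, including those with at most five receivers. See~\cite{ak} for later work in this regime. Such asymptotic results do not determine $\ell^*$, which can be far larger than the asymptotic broadcast rate~\cite{ahlsw}.

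In the other direction, Lubetzky and Stav~\cite{ls} showed that $\ell^*(G)$ can be much smaller than $\minrank(G)$ for large graphs. Sharififar et al.~\cite{ssa} gave a unicast instance with 26 messages and $\ell^*<\lin$, as part of a stronger separation with 36 messages. For general demands, classical coding theory gives an example with 12 messages. Take all receivers with $|N|=3$, and use the fact that a systematic $(12,32,5)$ binary code exists while a linear one does not~\cite{ms}. Riis~\cite{riis} used this idea for multicast networks.

\subsection{Our Contributions}

Our main result is the following.

\begin{theorem}\label{thm:main}
Every instance with at most seven one-bit messages, and any number of receivers, satisfies $\ell^*=\lin$. In particular, if $|V(G)|\le7$, then
\begin{equation}
\ell^*(G)=\minrank(G).
\end{equation}
\end{theorem}

This improves the theorem of~\cite{ong14} in two ways: it allows seven messages instead of five, and it drops the unicast assumption. The first statement is close to the best possible.

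\begin{theorem}\label{thm:nine}
There is a non-unicast instance with nine one-bit messages for which $\ell^*\le4$ and $\lin\ge5$.
\end{theorem}

We do not settle the case of eight messages. Neither theorem makes a claim about longer messages.

Enumeration is not a practical route to Theorem~\ref{thm:main}, since there are $2^{42}$ labeled seven-vertex graphs and many more general instances. We instead examine a single set of message vectors that share a codeword, that is, an independent set of the confusion graph of~\cite{bbjk,ahlsw}. We show that the unions of its differences contain a large enough subspace.

\section{Proof of Theorem~\ref{thm:main}}

We first deal with very short codes, for any $n$. The argument is a one-bit counterpart of the alignment argument for broadcast rate two~\cite{bkl}.

\begin{lemma}\label{lem:two}
If $\ell^*\le2$, then $\lin=\ell^*$.
\end{lemma}

\begin{IEEEproof}
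Let $\epsilon$ be an optimal code, shifted so that $\epsilon(0)=0$. Put $v_i=\epsilon(e_i)\ne0$. Consider a receiver $(k,N)$ with $N\ne\emptyset$. The sets $\{\epsilon(x):x\subseteq N\}$ and $\{\epsilon(x+e_k):x\subseteq N\}$ are disjoint, and each has at least two elements. There are at most four codewords, so the first set has the form $\{0,v\}$. Thus $v_i=v$ for all $i\in N$, and $v_k\notin\{0,v\}$.

Hence, for every receiver, $v_k$ is outside the span of $\{v_i:i\in N\}$. So $x\mapsto\sum_i x_iv_i$ is an index code.
\end{IEEEproof}

Let $C\subseteq\F^n$, and call its elements \textit{words}. A \textit{difference} is a vector $x+x'$ with $x,x'\in C$, possibly zero. A vector is \textit{closed} if it is a union of differences, and a set of vectors is closed if all its members are. A \textit{plane} is a coset of a two-dimensional subspace, which we call its \textit{direction}. Equivalently, a plane is a set of four distinct vectors with sum zero.

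\begin{lemma}\label{lem:closed}
Suppose that an index code is constant on $C$, and that there is a closed subspace of dimension $\kappa$. Then $\lin\le n-\kappa$.
\end{lemma}

\begin{IEEEproof}
If a union of differences satisfied~\eqref{eq:confuse}, then so would any of those differences that contains $k$. This is impossible, so a linear map whose kernel is closed is an index code.
\end{IEEEproof}

Now let $n\le7$. By Lemma~\ref{lem:two} we may assume that $\ell^*\ge3$, so $\kappa\triangleq n-\ell^*\le4$. An optimal code is constant on some set $C$ of $2^\kappa$ words, and $C$ has minimum distance at least two. By Lemma~\ref{lem:closed}, it is enough to find a closed subspace of dimension $\kappa$.

For $\kappa\le2$, the differences among any $\kappa+1$ words form such a subspace. (Compare the linearization of binary multicast codes with two messages in~\cite{dfz}.) The case $\kappa=4$ occurs only for $n=7$. The next two propositions therefore complete the proof.

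\begin{proposition}\label{prop:eight}
Let $C\subseteq\F^n$, with $n\le7$ and $|C|=8$. Then some four distinct words have a closed sum. Consequently, there is a closed subspace of dimension three.
\end{proposition}

\begin{proposition}\label{prop:sixteen}
Let $C\subseteq\F^7$ have 16 words and minimum distance at least two. Then there is a closed subspace of dimension four.
\end{proposition}

They are proved in Sections~\ref{sec:eight} and~\ref{sec:sixteen}.

\section{Proof of Proposition~\ref{prop:eight}: Eight Words Give a Closed Subspace of Dimension Three}\label{sec:eight}

The second statement follows from the first. If the closed sum is non-zero, then it forms a three-dimensional subspace together with the differences among the four words. If it is zero, the four words form a plane $A$ with some direction $V$, and we take $V\cup(A+y)$ for a fifth word $y$.

To prove the first statement, pad the words with zeros so that $n=7$. Assume that \textit{no sum of four distinct words is closed}. In particular, no such sum is zero, so the 28 pairs of words have distinct differences.

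\subsection{Two Useful Lemmas}

The first lemma is the standard Plotkin count~\cite{ms}, and it does not depend on our assumption.

\begin{lemma}\label{lem:plotkin}
Consider a binary code of minimum distance at least three. If its length is four, it has at most two words. If its length is five, any four of its words form a plane, and hence it has at most four words.
\end{lemma}

\begin{IEEEproof}
The distances among three words of length four sum to at most $8<9$. For four words of length five, append a parity bit. The six distances now sum to at least 24. Each of the six coordinates contributes at most four, with equality only if exactly two of the words have a one there. So the four words sum to zero.
\end{IEEEproof}

\begin{lemma}\label{lem:light}
Under our assumption, $C$ has minimum distance at least three, and every sum of four distinct words has weight at most four.
\end{lemma}

\begin{IEEEproof}
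Suppose that two words differ in at most two coordinates. Two of the other six words agree in those coordinates. The sum of these four words is a disjoint union of two differences, a contradiction.

So the minimum distance is at least three. By Lemma~\ref{lem:plotkin}, at most two words agree in three given coordinates, and at most three words agree in two given coordinates.

Suppose that a sum $d$ of four distinct words has $|d|\ge5$. As $d$ is not closed, some $l\in d$ belongs to no difference contained in $d$. This means that, on $C$, the bit $x_l$ is a function $g$ of the at most two coordinates outside $d$. Those coordinates sum to zero over the four words, while $x_l$ does not. So $g$ is not affine, and it must have the form
\[
x_l=(x_i+\alpha)(x_j+\beta)+\gamma .
\]
Each value of $(x_i,x_j)$ fixes three coordinates, so it is taken by at most two words, and hence by exactly two. The four words with $x_i=\alpha$ then agree in coordinates $i$ and $l$, a contradiction.
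\end{IEEEproof}

\subsection{Two Cases}

The subsets of $C$ of even size form a seven-dimensional space under symmetric difference. Let $\sigma$ be the linear map that sends such a subset to its sum. Its kernel contains no set of size two or four. It contains no set of size six either, since a sum of four words would then be a difference. So the kernel lies in $\{\emptyset,C\}$. We distinguish two cases according to $s\triangleq\sigma(C)$.

Let $\Delta$ be the sum of the 28 distances in $C$. A coordinate contributes at most 16 to $\Delta$. Hence $\Delta\le112$, and $\Delta\le96$ if some coordinate is constant on $C$.

\subsubsection{The sum $s$ is non-zero}
Here $\sigma$ is a bijection onto $\F^7$. Define $Q(\sigma(T))=|T|/2\bmod2$. This is a quadratic form, and it equals one on every non-zero difference. Its bilinear form is $B(\sigma(T),\sigma(T'))=|T\cap T'|\bmod2$, which has radical $\{0,s\}$ and rank six.

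By Lemma~\ref{lem:light}, a vector $v$ with $|v|\ge5$ has $Q(v)=0$ exactly when $v=s$. For $i\ne j$,
\begin{multline*}
B(e_i,e_j)=Q(\one)+Q(\one+e_i)\\+Q(\one+e_j)+Q(\one+e_i+e_j).
\end{multline*}
So $B(e_i,e_j)=1$ if and only if $\one+s\subseteq\{i,j\}$.

If $s\ne\one$, all non-zero entries of the matrix of $B$ lie in one row and one column. Its rank is then at most two, which is false. So $s=\one$. Then $B(e_i,e_j)=1$ for all $i\neq j$, and $Q(e_i)=Q(s+e_i)=1$. This gives
\[
Q(v)=|v|+\tbinom{|v|}{2}\bmod2,
\]
which vanishes for $|v|=3,4$. All distances in $C$ are therefore at least five, and $\Delta\ge140$, a contradiction.

\subsubsection{The sum $s$ is zero}
The image of $\sigma$ is a hyperplane $\{v:h\cdot v=0\}$. Put $r=|h|$. A sum of six words now equals the difference of the other two. By Lemma~\ref{lem:light}, every vector of weight at least five in the hyperplane is thus a difference. Hence $\Delta\ge84+w_r$, where $w_r$ is the sum of $|v|-3$ over these vectors.

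These vectors are the $\one+z$ with $|z|\le2$ and $|z\cap h|\equiv r\pmod2$. Counting them gives
\[
w_r=\begin{cases}
3r+2r(7-r), & r\text{ odd},\\
4+3(7-r)+2\bigl(21-r(7-r)\bigr), & r\text{ even}.
\end{cases}
\]
For $r=2,3,4,5,6$ we get $w_r=41,33,31,35,37$, so $\Delta\ge115$. For $r=1$, a coordinate is constant and $\Delta\ge99$. For $r=7$, all distances are even, and so at least four, and seven of them equal six. Thus $\Delta\geq126$. Each case contradicts the bound on $\Delta$. $\hfill\blacksquare$

\section{Proof of Proposition~\ref{prop:sixteen}: Sixteen Words Give a Closed Subspace of Dimension Four}\label{sec:sixteen}

Throughout this section, $C$ is as in Proposition~\ref{prop:sixteen}, and we assume that \textit{there is no closed subspace of dimension four}.

\subsection{Four Categories}

Let $E$ be the undirected graph on the seven coordinates in which $i$ and $j$ are adjacent when $e_i+e_j$ is a difference. At least one of the following holds:
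\begin{enumerate}
\item Some vector of weight at least four is not closed.
\item All vectors of weight at least four are closed, and the vertices of $E$ can be covered by four cliques.
\item $E$ has five pairwise non-adjacent vertices.
\item $E$ consists of a five-cycle and two isolated vertices.
\end{enumerate}

To see this, suppose that four cliques do not cover $E$. Then $E$ has no $K_4$, no three disjoint edges, and no triangle disjoint from an edge.

If $E$ is bipartite, K\H{o}nig's theorem gives a vertex cover of size at most two, and we are in Category~3.

If $E$ has a triangle, the other four vertices are pairwise non-adjacent. Suppose that each vertex of the triangle has a neighbor among them. If no two share such a neighbor, we get three disjoint edges. If two do, we get a $K_4$ or a triangle disjoint from an edge. So some vertex of the triangle has no such neighbor, and we are again in Category~3.

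Otherwise $E$ is triangle-free and has an odd cycle. The cycle has length five, as a seven-cycle has three disjoint edges. Any further edge would create a triangle or three disjoint edges, so we are in Category~4.

\subsection{Three Useful Lemmas}

\begin{lemma}\label{lem:plane}
Let $A\subseteq C$ be a plane with direction $V$.
\begin{enumerate}
\item[(a)] No other coset of $V$ is contained in $C$.
\item[(b)] If $y,z\in C$ and the cosets $A$, $y+V$, $z+V$ are distinct, then $y+z+V$ is not closed.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Otherwise $C$ contains a coset $A'$ of a three-dimensional subspace $V'$. For $y\in C\setminus A'$, the set $V'\cup(A'+y)$ is a closed subspace of dimension four.

(b) Otherwise $V\cup(A+y)\cup(A+z)\cup(y+z+V)$ is such a subspace.
\end{IEEEproof}

The \textit{multiplicity} of a non-zero vector $u$ is the number of unordered pairs of words with difference $u$. These pairs are disjoint.

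\begin{lemma}\label{lem:mult}
Suppose that $u$ has multiplicity at least four. Then
\begin{enumerate}
\item[(a)] $C+u=C$, and $C$ lies in no affine hyperplane;
\item[(b)] every other non-zero vector has multiplicity at most two;
\item[(c)] $|u|\ge4$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $\bar C$ be the image of $C$ in the six-dimensional space $X=\F^7/\{0,u\}$. Call a point of $X$ \textit{full} if both its preimages are words, and \textit{closed} if both its preimages are closed. The sum of a full point and a point of $\bar C$ is closed. By assumption, $X$ has no closed subspace of dimension three. The argument at the start of Section~\ref{sec:eight} therefore shows that
\begin{equation}
\text{no sum of four distinct full points is closed.} \label{eq:full}
\end{equation}
In particular, no such sum is zero.

Take any four distinct full points $p_1,\dotsc,p_4$, and let $H$ be the three-dimensional span of their differences. We claim that the other points of $\bar C$ lie in distinct cosets of $H$, none of which is $p_1+H$.

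Indeed, another point $q\in\bar C$ in $p_1+H$ would be a sum of three of the $p_i$, say $p_1+p_2+p_3$. Then $q+p_4$ is closed, contrary to~\eqref{eq:full}. Next, suppose that two other points $q\ne q'$ of $\bar C$ have $q+q'\in H$. After relabeling, $q+q'$ is $p_1+p_2$ or $p_1+p_2+p_3+p_4$. Then $q+p_1+p_2+p_3$ equals $q'+p_3$ or $q'+p_4$, so it is closed. Hence $q+p_1$, $q+p_2$ and $q+p_3$ span a closed subspace of dimension three. This contradiction proves the claim.

(a) By the claim, the eight remaining words have at most seven images. So there is a fifth full point $p_5$, and the differences of $p_1,\dotsc,p_5$ span a four-dimensional space $H'$.

A further point $q\in\bar C$ in $p_1+H'$ would be a sum of three or five of the $p_i$. The claim excludes three. Five is excluded by~\eqref{eq:full}, as $q+p_5$ is closed. Also, each non-zero element of $H'$ is a sum of two or four of the $p_i$, so by the claim no two further points share a coset of $H'$.

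The last six words thus have at most three images, at most one in each of the other three cosets of $H'$. So there are exactly three images, and all are full. Hence $C+u=C$. Moreover $\bar C$ affinely spans $X$, and so $C$ affinely spans $\F^7$.

(b) By~\eqref{eq:full}, the pairs of points of $\bar C$ have distinct differences. Each pair lifts to at most two pairs of words with a given difference.

(c) Suppose that $|u|\in\{2,3\}$. Define a linear map $\pi$ that keeps the coordinates outside $u$ and replaces those in $u$ by their one or three pairwise sums. Call these sums the \textit{new part}. The kernel of $\pi$ is $\{0,u\}$, so $\pi(C)$ has eight words of length six or seven. By Proposition~\ref{prop:eight}, the sum $d$ of some four of them is a union of differences $d_1,\dotsc,d_t$ of $\pi(C)$, with $t\ge1$.

All non-zero new parts have the same weight. So the new part of each $d_i$ is either that of $d$ or zero. Both preimages of $d_i$ are differences of $C$, by (a). Let $\tilde d$ be either preimage of $d$. If $d_i$ has the same new part as $d$, choose its preimage that agrees with $\tilde d$ on $u$. Otherwise choose its preimage that vanishes on $u$. The union of the chosen vectors is $\tilde d$. So both preimages of $d$ are closed, contrary to~\eqref{eq:full}.
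\end{IEEEproof}

\begin{lemma}\label{lem:span}
$C$ lies in no affine hyperplane.
\end{lemma}

\begin{IEEEproof}
Suppose that it does. The 120 pairs of words then have at most 63 differences, so $C$ contains a plane. Translate $C$ so that this plane is a subspace $V$. The other 12 words map to a set $S$ of non-zero points in the four-dimensional quotient of the hyperplane by $V$.

The coset $w+V$ is closed for every word $w$. By Lemma~\ref{lem:plane}(b), no two points of $S$ have their sum in $S$. So $S$ is disjoint from its translate by any of its points, and $|S|\le8$.

Among the 12 words, at least four pairs therefore have their difference in $V$. Two of these pairs have the same difference, and it also occurs twice within $V$. This contradicts Lemma~\ref{lem:mult}(a).
\end{IEEEproof}

\subsection{Basic Ideas}

In Category~2 we write down a closed subspace directly. In the other categories, the hypothesis forces the differences of $C$ to repeat. Lemma~\ref{lem:mult} limits how often a difference can repeat, and Lemmas~\ref{lem:plane} and~\ref{lem:span} exclude the configurations that remain.

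\subsection{Category 1: A Vector of Weight at Least Four is Not Closed}

As in the proof of Lemma~\ref{lem:light}, some bit $x_l$ is a function on $C$ of at most three other coordinates. Enlarge these to a set $M$ of exactly three coordinates with $l\notin M$, and let $L$ consist of the remaining three.

Split $C$ into eight \textit{fibers}, possibly empty, according to the $M$-part of a word. Words in one fiber differ only in $L$. Their non-zero differences are among the three weight-two vectors $a_1,a_2,a_3\subseteq L$ and the weight-three vector $L$. Each of these has multiplicity at most three, by Lemma~\ref{lem:mult}(c). Put $V_0=\{0,a_1,a_2,a_3\}$. Since the minimum distance is at least two, a fiber with three or more words lies in a coset of $V_0$.

\subsubsection{Two excluded configurations}
No fiber has four words. Such a fiber would be a plane with direction $V_0$. Among the other 12 words, some two, $y$ and $z$, agree on $L$. Every vector in $y+z+V_0$ is then a disjoint union of two differences, contrary to Lemma~\ref{lem:plane}(b).

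Next, we have the following.
\begin{itemize}
\item[($*$)] No three distinct fibers contain pairs with differences $a_1$, $a_2$ and $a_3$, respectively.
\end{itemize}
Indeed, the sumset of any two of these pairs would be a whole coset of $V_0$. These three cosets and $V_0$ would form a closed subspace of dimension four.

\subsubsection{Every fiber has two words}
Let $n_j$ be the number of fibers with $j$ words. Counting the 16 words gives $n_2\ge8-2n_3$. At most three two-word fibers have difference $L$, and a three-word fiber has all of $a_1,a_2,a_3$ as differences.

If $n_3\ge3$, then ($*$) fails. If $n_3=2$, some two-word fiber has its difference in $V_0$, and ($*$) fails. If $n_3=1$, at least three two-word fibers have their differences in $V_0$. These are not all equal, as that would give multiplicity four, and so ($*$) fails again. Hence $n_3=0$ and $n_2=8$.

The eight fibers use each difference at most three times, and they do not use all of $a_1,a_2,a_3$. So they use exactly $L$ and two of the $a_i$. These three vectors are linearly independent. Name them $u_1,u_2,u_3$, where $u_1$ is used three times. As $u_1$ has multiplicity exactly three, Lemma~\ref{lem:mult}(b) shows that \textit{every} multiplicity is at most three.

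\subsubsection{The position of the fibers}
Let $F_1,F_2,F_3$ be the fibers with difference $u_1$. Their $M$-parts lie in a unique plane $\Pi\subset\F^3$. Let $\Pi'$ be the complementary plane. The differences within $F_1\cup F_2\cup F_3$ span a three-dimensional space $W$, in which only $0$ and $u_1$ have zero $M$-part. The 64 vectors with $M$-part in $\Pi'$ form eight cosets of $W$. We claim that each of these cosets contains exactly one of the eight words with $M$-part in $\Pi'$.

Suppose instead that two such words $y\ne y'$ have $y+y'\in W$. Then $y+y'\ne u_1$, since they are not in any $F_i$. After relabeling, $y+y'$ lies in the direction $V$ of the plane $F_1\cup F_2$. So $\{y,y'\}+F_3$ is a whole coset of $V$, contrary to Lemma~\ref{lem:plane}(b). This proves the claim.

The eight points of a three-dimensional affine space sum to zero, so the sum of these eight words lies in $W$. It is also the sum of the differences of their four fibers, each of which is $u_2$ or $u_3$. It therefore lies in $\{0,u_1\}$, and by independence it is zero. Neither $u_2$ nor $u_3$ occurs four times, so each occurs twice.

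\subsubsection{Three planes}
For $i=2,3$, let $A_i$ be the union of the two fibers over $\Pi'$ with difference $u_i$. The two $M$-parts in $A_2$ and the two in $A_3$ have the same difference $\mu$. Two of $F_1,F_2,F_3$ also have $M$-parts differing by $\mu$. Let $A_1$ be their union. Each $A_i$ is a plane, and we denote its direction by $V_i$.

By the claim, $A_2$ and $A_3$ map to complementary, and hence parallel, planes of a three-dimensional affine space modulo $W$. So $V_2\cap W=\{0\}$ and $V_2+W=V_3+W$. Intersecting the last equality with the subspace of vectors whose $M$-part is $0$ or $\mu$ gives
\[
V_2+V_1=V_3+V_1\triangleq U,\qquad \dim U=4.
\]
A non-zero vector in $V_2\cap V_3$ would have multiplicity at least four. So $V_2\cap V_3=\{0\}$ and $V_2+V_3=U\supseteq V_1$. For $y\in A_2$ and $z\in A_3$, the coset $y+z+V_1$ thus lies in $A_2+A_3$ and is closed. This contradicts Lemma~\ref{lem:plane}(b).

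\subsection{Category 2: A Cover by Four Cliques}

Partition the coordinates into at most four cliques of $E$, and assign a different odd-weight vector of $\F^3$ to each clique. Let $v_i$ be the vector assigned to the clique containing $i$.

The kernel of $x\mapsto\sum_ix_iv_i$ has dimension at least four, and all its vectors have even weight. Those of weight two are edges of $E$, and those of larger weight are closed by hypothesis. So the kernel is closed, a contradiction.

\subsection{Category 3: Five Non-Adjacent Vertices}

Let $S$ be the set of these five coordinates. Split $C$ into four classes according to the other two coordinates. Each class has minimum distance at least three. By Lemma~\ref{lem:plotkin}, the classes are planes $A_1,\dotsc,A_4$. Their directions $V_1,\dotsc,V_4$ lie in the space $\F^S$ of vectors supported on $S$, and they are distinct by Lemma~\ref{lem:plane}(a).

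Suppose that two of the directions share a vector $w\ne0$. Its multiplicity is at least four. By Lemma~\ref{lem:mult}, we have $|w|\ge4$ and $C+w=C$, so $w$ lies in every $V_i$. Write $V_i=\{0,w,v,v+w\}$. Then
\[
6\le|v|+|v+w|=|w|+2|v\setminus w|.
\]
This forces $|w|=4$, with $v$ and $v+w$ each consisting of half of $w$ and the fifth coordinate of $S$. There are only three such spaces, a contradiction.

So $V_2+V_3$ is a hyperplane of $\F^S$. If it contains $V_1$, then $y+z+V_1\subseteq A_2+A_3$ for any $y\in A_2$ and $z\in A_3$. If it does not, then $V_1+V_2+V_3=\F^S$, and hence $A_1+A_2+A_3\supseteq A_4$. In that case $y+z+V_1=q+A_1$ for some $y\in A_2$, $z\in A_3$ and $q\in A_4$. Either way $y+z+V_1$ is closed, contrary to Lemma~\ref{lem:plane}(b).

\subsection{Category 4: A Five-Cycle and Two Isolated Vertices}

Let $6$ and $7$ be the isolated vertices. Deleting these two coordinates maps $C$ one-to-one onto a set $P\subset\F^5$ of size 16.

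Let $i,j\le5$ be distinct and non-adjacent. By Lemma~\ref{lem:plotkin}, at most two words take any given value outside $\{i,j,6,7\}$, and hence exactly two do. So every square $\{y,y+e_i,y+e_j,y+e_i+e_j\}$ contains exactly two points of $P$.

Define the real function $f(y)=(-1)^{|y|}$ for $y\in P$, and $f(y)=-(-1)^{|y|}$ for $y\notin P$. Then
\[
f(y)-f(y+e_i)-f(y+e_j)+f(y+e_i+e_j)=0
\]
for all $y$. Write $f$ as a multilinear polynomial in the variables $\xi_t=(-1)^{y_t}$. The identity says that no monomial contains both $\xi_i$ and $\xi_j$. The five-cycle has no triangle, so $f$ has degree at most two.

If $f$ were constant, $P$ would be a parity class, contrary to Lemma~\ref{lem:span}. So $f$ depends on some $\xi_i$. The coefficient of $\xi_i$ is a non-zero polynomial of degree at most one in the other four variables. It is non-zero at eight or more of their 16 values, since it is either constant or changes whenever a suitable variable changes sign.

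Hence $f(y)\ne f(y+e_i)$ on at least eight of the 16 pairs $\{y,y+e_i\}$. These are the pairs that lie wholly inside or wholly outside $P$. As $|P|=16$, the two kinds are equally numerous, so at least four pairs lie inside $P$.

Each such pair comes from two words whose difference is contained in $\{i,6,7\}$. No two of these coordinates are adjacent in $E$, so the difference is $e_i+e_6+e_7$. This vector has weight three and multiplicity at least four, contrary to Lemma~\ref{lem:mult}(c).

All four categories are impossible. This proves Proposition~\ref{prop:sixteen}, and with it Theorem~\ref{thm:main}. $\hfill\blacksquare$

\section{Proof of Theorem~\ref{thm:nine}: Linear Codes Can be Suboptimal for Nine Messages}

\subsection{The Code and the Instance}

Let $T=\{000,011,101,110,100,111\}\subset\F^3$. The messages are $m=(m_1,m_2,m_3)$ and $y=(y_p)_{p\in T}$. We regard $y$ as a subset of $T$ and put $c(y)=\sum_{p\in y}p$. Define
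\begin{multline*}
\phi(m)=(m_1+m_2+m_2m_3,\ m_2+m_3+m_1m_3,\\ m_3+m_1+m_1m_2),
\end{multline*}
and consider the four-bit map
\[
\epsilon(m,y)=\bigl(|m|+|y|\bmod2,\ c(y)+\phi(m)\bigr).
\]

For $\mu\in\F^3$, expanding gives $\mu\cdot\phi(\mu)=1+\prod_t(1+\mu_t)$. Also, $\phi(m+\mu)+\phi(m)+\phi(\mu)$ is the cross product of $m$ and $\mu$, which is orthogonal to $\mu$. Hence $\mu\cdot(\phi(m+\mu)+\phi(m))=1$ whenever $\mu\ne0$.

Let $D$ be the set of vectors $(\mu,y)$ such that $|\mu|+|y|$ is even and
\[
\mu\cdot c(y)=1\quad\text{or}\quad\mu=c(y)=0.
\]
By the calculation above, any two message vectors with the same value of $\epsilon$ differ by a member of $D$.

The instance consists of all receivers $(k,N)$ for which no $d\in D$ satisfies~\eqref{eq:confuse}. Every message is requested, since $D$ has no vector of weight one. By construction $\epsilon$ is an index code, so $\ell^*\le4$.

\subsection{Forbidden Vectors}

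Call a vector $d$ \textit{forbidden} if some $k\in d$ lies in no member of $D$ contained in $d$. Then $(k,d\setminus\{k\})$ is a receiver, so $d$ is not in the kernel of any linear index code. Table~\ref{tab} lists the forbidden vectors that we need, each with its witness $k$. Every row is read off from the definition of $D$, noting that no one or two points of $T$ form a member of $D$ with $\mu=0$.

\begin{table}[t]
\caption{Forbidden vectors $(\mu,y)$}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{clll}
\hline
Row & $\mu$ & $y$ & Witness\\
\hline
1 & $\mu\ne0$ & $\emptyset$ & $m_t$ with $t\in\mu$\\
2 & $e_t$ & $|y|\in\{1,3\}$, $c(y)_t=0$ & $y_p$ with $p\in y$, $p_t=0$\\
3 & $e_t$ & $\{p,p'\}$, $p_t=0$ & $y_p$\\
4 & $110$ & $\{p\}$, $p_2=0$ & $m_2$\\
5 & $110$ & $\{000,110,111\}$ & $y_{000}$\\
6 & $|\mu|=2$ & $\{000,p\}$, $p\neq0$, $\mu\cdot p=0$ & $y_{000}$\\
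7 & $110$ & $\{100,101\}$ & $m_2$\\
8 & $101$ & $\{100,110\}$ & $m_3$\\
9 & $111$ & $\{p\}$, $|p|$ even & $m_t$ with $p_t=0$\\
\hline
\end{tabular}
\end{table}

\subsection{No Linear Code Has Length Four}

Suppose that $\lin\le4$. Then some five-dimensional subspace $W$ contains no forbidden vector.

The map $y\mapsto(|y|\bmod2,\,c(y))$ is onto $\F^4$. Its kernel $K$ consists of $\emptyset$ and the three unions of two of the pairs $\{000,011\}$, $\{101,110\}$ and $\{100,111\}$. A vector $(0,y)$ is thus forbidden unless $y\in K\cup\{T\}$. The set $\{y:(0,y)\in W\}$ is a subspace of dimension at least two, so it equals $K$.

It follows that $W$ projects onto all $\mu\in\F^3$, and that there are linear maps $\rho:\F^3\to\F$ and $\gamma:\F^3\to\F^3$ with
\[
W=\{(\mu,y):|y|\bmod2=\rho(\mu),\ c(y)=\gamma(\mu)\}.
\]

\subsubsection{The map $\rho$}
Every vector of $\F^3$ is a sum of one or three distinct points of $T$, because $001=000+110+111$ and $010=000+101+111$. By Row~2,
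\begin{equation}
\rho(e_t)=1\ \Longrightarrow\ \gamma(e_t)_t=1. \label{eq:diag}
\end{equation}

Suppose that $\rho(e_t)=0$. By Row~1, $\gamma(e_t)\ne0$. As $T$ omits only two points, at least two disjoint pairs in $T$ have sum $\gamma(e_t)$. By Row~3, both points of every such pair have $p_t=1$. Four points of $T$ with $p_t=1$ exist only for $t=1$. So $t=1$ and $\gamma(e_1)_1=0$. The pair $\{000,011\}$ excludes $\gamma(e_1)=011$, which leaves $\gamma(e_1)\in\{010,001\}$.

Exchanging the indices 2 and 3 preserves $T$ and $D$, so we may assume that $\gamma(e_1)=010$. Since $\rho(e_2)=1$, we get $\rho(110)=1$, and~\eqref{eq:diag} gives $\gamma(110)_2=0$. If $\gamma(110)\in T$, then $W$ contains a vector from Row~4. Otherwise $\gamma(110)=001$, and $W$ contains the vector in Row~5. Both are impossible, so $\rho(\mu)=|\mu|\bmod2$ for all $\mu$.

\subsubsection{The map $\gamma$}
We show that $\mu\cdot\gamma(\mu)=1$ for every $\mu\ne0$. For $|\mu|=1$ this is~\eqref{eq:diag}. For $|\mu|=3$ it follows from Row~9, as $T$ contains all vectors of even weight.

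Let $|\mu|=2$, and suppose that $\mu\cdot\gamma(\mu)=0$. Rows~1 and~6 exclude $\gamma(\mu)\in T$. The remaining possibilities are $\gamma(110)=001$ and $\gamma(101)=010$, and Rows~7 and~8 exclude these.

The function $\mu\cdot\gamma(\mu)$ therefore equals one at exactly seven points of $\F^3$. But it is a polynomial of degree at most two, and such a polynomial equals one at an even number of points of $\F^3$. This contradiction shows that $\lin\ge5$. $\hfill\blacksquare$

\end{document}
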